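# Consistency and Detection Floors of Non-negative Collaborative l_0 Unmixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaborative sparse unmixing selects one set of endmembers for a whole image, so a larger image is expected to reveal weaker materials. This paper asks whether that is true for the global minimizers of the non-negative l_{2,0} model CSUnL0, with the best possible regularization parameter. We assume independent, identically distributed pixels, white Gaussian noise of level σ, r ≥ 2 endmembers, and a non-negative library of more than r spectra, any r+1 of which are linearly independent. Firstly, unlimited pixels recover every scene if and only if all pairs of library spectra form the same angle. Otherwise no penalty on the set of endmembers can repair the model. Secondly, in the low-noise limit, we determine the abundance below which a weak material is never selected correctly, provided the major materials cannot be replaced by other spectra. This floor is of order σ exactly when two library residuals form an obtuse angle. It is at most 0.4706… times the standard error of a single pixel, and this constant is sharp. When r ≥ 3 is known and the background is Dirichlet(α), the floor is an explicit multiple of σ^{1+α}. Finally, for known σ, dropping non-negativity and appending one rescaled mean pixel recovers weak abundances down to the optimal order σ/√K from K pixels.**

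***Index Terms*—Hyperspectral image, Collaborative sparse unmixing, l_0 norm, Non-negativity, Support recovery, Statistical dimension.**

## I. Introduction

In library-based unmixing, each pixel is modeled as a non-negative combination of a few known spectra. Collaborative methods [1] also require all pixels to draw on the same few spectra. They can therefore pool evidence that is too weak to be used in any single pixel.

Shi, Shi, Zhou and Xu [2] proposed the CSUnL0 model, which penalizes the number of non-zero abundance rows. Their aim was to remove the virtual endmembers left by the convex l_{2,1} penalty. In one experiment [2, Table V], a whole interval of thresholds gives the right number of endmembers, and they conclude that a suitable parameter exists. This suggests a question about the model itself: *given enough pixels, is there always a parameter for which it selects exactly the true endmembers?*

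Three lines of earlier work bear on this question.

The first studies jointly sparse signals without a sign constraint. It includes noise-free uniqueness [3] and support recovery under noise [4]–[6], and it quantifies the benefit of additional measurement vectors.

The second studies non-negativity for a single measurement vector. There the constraint helps sparse recovery [7], [8], and nearly exact recovery conditions are known for the non-negative lasso [9].

The third comes from statistics. Least squares can be inconsistent when each observation brings its own unknowns [10]. The noise absorbed by a convex cone is measured by its statistical dimension [11], and tangent cones govern the low-noise limit [12]. Order-restricted model selection compensates for absorbed noise with a penalty that depends on the cone [13].

We use the tools of the third line. To our knowledge, none of these works determines when joint sparsity and non-negativity together give consistent selection, or how much is lost when they do not. Under the assumptions of Section II, this paper makes three contributions.

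1. We characterize the libraries for which every scene is recovered: they are the equiangular ones. In particular, no overcomplete library qualifies. Allowing an arbitrary penalty on supports, such as one in the style of [13], does not enlarge this class.

2. We compute low-noise detection floors, with exact constants, for a weak material on a mixed background. These floors do not decrease with the number of pixels. For an open set of overcomplete libraries with 224 bands, the floor of an evenly spread material in a five-endmember scene lies between 0.467 and 0.472 single-pixel standard errors.

3. We show that the floors come from the model and not from the data. For known noise level, a modified selection step has the optimal dependence on the number of pixels.

All results concern global minimizers. We make no claim about the sub-optimal points that the iteration of [2] may return.

Section II sets up the model, Section III states the results, Section IV works out examples, and Section V concludes. The proofs are in the Appendix.

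## II. Collaborative Unmixing Model with Many Pixels

Let $A=[a_1,\dots,a_m]\in\mathbb R^{L\times m}$ be the library. **Throughout, $A$ has non-negative entries, $2\le r<m$, and every $r+1$ columns of $A$ are linearly independent.**

The $K$ columns of the image $Y$ are independent copies of

$$y=Ax+\sigma g,\qquad g\sim\mathcal N(0,I_L),\quad\sigma>0. \tag{1}$$

Here $x\ge0$ is a bounded random vector independent of $g$. We call its distribution a *scene*. The true endmembers form the set $S=\{i:\mathbb Ex_i>0\}$, and $|S|=r$. The CSUnL0 model [2, Eq. (14)] is

$$\min_{X\ge0}\ \tfrac12\|Y-AX\|_F^2+\lambda\|X\|_{2,0}, \tag{2}$$

where $\|X\|_{2,0}$ counts the non-zero rows. We write $\tau=2\lambda/K$.

For an index set $T$, let $C_T$ be the cone generated by the columns of $A_T$. Let $P_T$ be the orthogonal projector onto their span, and let $Q_T=I-P_T$. The projection onto a closed convex cone $C$ is $\Pi_C$. We abbreviate $T\cup\{k\}$ and $T\setminus\{i\}$ by $T+k$ and $T-i$. Define

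$$R(T)=\mathbb E\,\mathrm{dist}^2(y,C_T). \tag{3}$$

**Definition 1.** A scene is *recovered* if there is a non-empty open interval of values $\tau>0$ such that, almost surely for all large $K$, every global minimizer of (2) has row support $S$ throughout that interval. It is *lost* if, almost surely for all large $K$, no $\lambda\ge0$ gives a global minimizer with row support $S$.

Thus a lost scene stays lost even if $\lambda$ is tuned with knowledge of the image and the ground truth.

**Lemma 1.** *If $S$ is the unique minimizer of $R(T)+\tau|T|$ for some $\tau>0$, the scene is recovered. If $S$ is a minimizer for no $\tau\ge0$, the scene is lost.*

*Proof.* See Appendix A. □

**Note 1.** Without the constraint $X\ge0$, every scene with nonsingular $\mathbb Ex_Sx_S^T$ is recovered, at every noise level. The argument is the classical one for least-squares direction finding [14]. The risk (3) becomes

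$$\mathbb E\|Q_TAx\|^2+\sigma^2(L-\operatorname{rank}A_T).$$

Its first term vanishes for $T=S$ and is positive for every other $T$ with $|T|\le r$. So any $\tau$ slightly above $\sigma^2$ selects $S$. This works because subspaces of equal dimension absorb equal amounts of noise. Cones with equal numbers of generators do not.

The following quantities describe the cones. For $|F|=r-1$, $i\in F$ and $k\notin F$, put

$$d_k=\|Q_Fa_k\|,\quad e_k=\frac{Q_Fa_k}{d_k},\quad h_i=\|Q_{F-i}a_i\|,\quad \nu_i=\frac{Q_{F-i}a_i}{h_i}.$$

We call the unit vectors $e_k$ the *residuals*. They lie in a space of dimension $N=L-r+1$, and any two of them are linearly independent. The angle $\theta_{ik}\in(0,\pi)$ between $Q_{F-i}a_i$ and $Q_{F-i}a_k$ is a dihedral angle of $C_{F+k}$. It satisfies

$$\cot\theta_{ik}=\langle a_k,\nu_i\rangle/d_k. \tag{4}$$

## III. Consistency and Detection Floors

### A. Libraries for which every scene is recovered

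A library is *equiangular* if $\langle a_i,a_k\rangle/(\|a_i\|\|a_k\|)$ has the same value for all $i\ne k$.

**Theorem 1.** *Fix $r$ and any $\sigma>0$. The following statements are equivalent.*

1. *Every scene with $r$ endmembers is recovered.*
2. *No scene with $r$ endmembers is lost.*
3. *There is a real function $\mathrm{pen}(T)$ such that, for every scene with $r$ endmembers, $S$ minimizes $R(T)+\mathrm{pen}(T)$ among the sets of size $r$.*
4. *The library is equiangular.*

*If they fail, there are a set $F$ of size $r-1$ and indices $j,k\notin F$ with the following property. For almost every constant background $s\in C_F$, adding a small enough amount of one of $a_j,a_k$ gives a lost scene. Moreover, lost scenes whose abundances sum to one exist for all but countably many $\sigma$.*

*Proof.* See Appendix B. □

The penalty in statement 3 may depend on $A$ and $\sigma$ in any way. Under our assumptions an equiangular library has a positive definite Gram matrix. Hence **every overcomplete library satisfying these assumptions loses some scenes at every noise level**.

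### B. The floor of order σ

We next measure how weak a material must be for the scene to be lost. Fix a set $F$ of $r-1$ major materials and a trace material $j\notin F$. A *trace scene* has $S=F+j$ and

$$x_F=(1-\epsilon U)\xi,\qquad x_j=\epsilon U. \tag{5}$$

The background $\xi$ has positive entries that sum to one, and $\mathbb E\xi\xi^T$ is nonsingular. The variable $U\ge0$ is bounded, has mean one, and is independent of $\xi$. So the small number $\epsilon>0$ is the mean abundance of the trace material. Put $\kappa=\mathbb EU^2$. The library and the laws of $\xi$ and $U$ stay fixed as $\sigma\to0$.

We call $F$ *irreplaceable* if $\mathbb P(A_F\xi\notin C_T)>0$ whenever $T\not\supseteq F$. This holds, for example, if $\xi$ is Dirichlet and no major spectrum is a non-negative combination of other library spectra.

Let $\gamma$ be a standard normal scalar independent of $U$. For $T$ disjoint from $F$, let $\mathcal E_T$ be the cone generated by $\{e_k:k\in T\}$. Define

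$$W(t)=\mathbb E(tU+\gamma)_+^2,\qquad \Gamma_T(t)=\mathbb E\|\Pi_{\mathcal E_T}(tUe_j+g)\|^2,$$

$$t^*=\min\{t\ge0:\ \Gamma_T(t)\le|T|\,W(t)\ \text{ for all such }T\text{ with }|T|\ge2\}. \tag{6}$$

With $\Phi$ and $\varphi$ the normal distribution function and density, let $t_0=0.4706\ldots$ be the root of

$$(1+t^2)\Phi(t)+t\varphi(t)=1. \tag{7}$$

**Theorem 2.** *Consider a trace scene with $\epsilon=t\sigma/d_j$, where $t>0$ is fixed.*

1. *We have $0\le t^*\le t_0$. Moreover, $t^*>0$ if and only if $\langle e_k,e_l\rangle<0$ for some $k,l\notin F$.*
2. *If $t<t^*$, the scene is lost for all sufficiently small $\sigma$. The probability that some $\lambda$ gives a global minimizer with support $S$ is then at most $e^{-\beta K}$, with $\beta>0$ independent of $K$ and $\sigma$.*
3. *If $t>t^*$ and $F$ is irreplaceable, the scene is recovered for all sufficiently small $\sigma$.*

*Proof.* See Appendix C. □

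The unit $\sigma/d_j$ is the standard error of the least-squares estimate of $x_j$ from one pixel when $S$ is known. So one obtuse pair of residuals, anywhere in the library, keeps the detection limit of the whole image within a constant factor of the single-pixel error.

The mechanism is as follows. A faint true material explains about $\sigma^2/2$ per pixel, because it can fit noise of one sign only. Two false spectra with an obtuse angle between their residuals explain more than $\sigma^2$ together. Any $\lambda$ that is small enough to admit the true material therefore prefers the pair.

The next result shows that $t_0$ is sharp. Call the residuals *positively dependent* if a non-trivial non-negative combination of them vanishes. Equivalently, the noise-free background $A_F\xi$ has more than one non-negative representation in the library, so non-negativity alone cannot unmix it.

**Corollary 1.** *Suppose every $L$ columns of $A$ are linearly independent, with $m\ge L$. Let $\epsilon=t\sigma/d_j$ with $t>0$ fixed. For all sufficiently small $\sigma$, the trace scene is*

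- *recovered if $W(t)>(N+\kappa t^2)/N$;*
- *lost if $W(t)<(N+\kappa t^2)/(N+1)$ and the residuals are positively dependent.*

*Irreplaceability is not required. For $U=1$, both boundaries lie at $t=t_0+O(1/N)$.*

*Proof.* See Appendix C. □

### C. The floor when the number of endmembers is known

The competitors in Theorem 2 have the wrong size, so knowing $r$ eliminates them. A smaller floor remains, caused by pixels near the boundary of the abundance simplex.

Let $r\ge3$ and $\xi\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ with $\alpha>0$. Put $\chi(v)=\mathbb E(v+\gamma)_+=v\Phi(v)+\varphi(v)$, and let $\mathrm B$ be the beta function. Define

$$\Psi_\alpha(\theta)=2\int_\theta^\pi\!\!\int_0^\infty v^{\alpha-1}\chi(v\cos\vartheta)\,\chi(-v\sin\vartheta)\,dv\,d\vartheta,$$

$$b_k=\frac{\sum_{i\in F}h_i^{-\alpha}\,\Psi_\alpha(\theta_{ik})}{\mathrm B(\alpha,(r-2)\alpha)},\qquad c^*=\sqrt{\frac\pi2}\ \max_{k\notin S}\frac{(b_j-b_k)_+}{d_j(1-\langle e_j,e_k\rangle)}. \tag{8}$$

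**Theorem 3.** *Consider this Dirichlet trace scene with $\epsilon=c\,\sigma^{1+\alpha}$, where $c>0$ is fixed. As $\sigma\to0$, every $k\notin F$ satisfies*

$$R(F+k)=\left(N-\tfrac12\right)\sigma^2+\left(b_k-\sqrt{2/\pi}\;c\,d_j\langle e_j,e_k\rangle+o(1)\right)\sigma^{2+\alpha}. \tag{9}$$

*Consequently, the following hold for all sufficiently small $\sigma$.*

1. *If $c<c^*$, another set of size $r$ has smaller risk than $S$, and the scene is lost.*
2. *If $c>c^*$, then $S$ is the unique minimizer of $R$ among the sets of size $r$.*
3. *If $c>c^*$, $F$ is irreplaceable, and all residuals have positive inner products, the scene is recovered.*

*For the uniform background $\alpha=1$,*

$$\Psi_1(\theta)=\frac1{3\sqrt{2\pi}}\left(\cot\frac\theta2+\frac2{1+\tan(\theta/2)}\right). \tag{10}$$

*Proof.* See Appendix D. □

The numbers $b_k$ do not depend on which trace material is present, and $c^*>0$ unless $j$ minimizes them. For small $c$, the best set of size $r$ consists of $F$ and a minimizer of $b_k$. Thus the background and the library determine a preferred virtual endmember in advance.

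### D. Removing the floor

Note 1 shows that the constraint should be left out while the endmembers are selected. Non-negativity can still be exploited, because non-negative abundances do not cancel in the mean pixel $\bar y$.

Assume that $\sigma$ and a bound $\bar r\ge r$ are known. Fix $0<\delta<1$ and $K\ge\ln(6m/\delta)$, and put

$$\eta=\sqrt{\ln(6m/\delta)/K},\qquad \tilde Y=\big[\,Y,\ \sqrt{K/\eta}\;\bar y\,\big].$$

Select the endmembers by solving

$$\min_{\|\tilde X\|_{2,0}\le\bar r}\ \tfrac12\|\tilde Y-A\tilde X\|_F^2+\tfrac12K\sigma^2(1+20\eta)\|\tilde X\|_{2,0}. \tag{11}$$

Non-negative abundances can then be fitted on the selected set.

**Theorem 4.** *Condition on the noise-free image $Z$, and let $\bar z$ be its mean column. Suppose every $T$ with $|T|\le\bar r$ satisfies*

$$\Delta_T:=\frac1K\|Q_TZ\|_F^2+\frac1\eta\|Q_T\bar z\|^2\ \ge\ 80\,\sigma^2\eta\,|S\setminus T|. \tag{12}$$

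*Then, with probability at least $1-\delta$, every minimizer of (11) has row support $S$.*

**Corollary 2.** *Consider a trace scene. Suppose $\bar r<m$ and every $\bar r+1$ columns are linearly independent. Put*

$$\underline d=\min\{\|Q_Ta_j\|:F\subseteq T,\ j\notin T,\ |T|\le\bar r\}.$$

*There is $\epsilon_0>0$ such that, for fixed $\sigma$ and $\delta$ and for $10\sigma\eta/\underline d\le\epsilon\le\epsilon_0$, problem (11) selects $S$ with probability at least $1-\delta-o(1)$ as $K\to\infty$. If $\epsilon=o(\sigma/\sqrt K)$, no method distinguishes two candidate trace materials asymptotically better than guessing.*

*Proof.* Both statements are proved in Appendix E, by a standard union bound in the manner of [15]. □

## IV. Examples and Discussion

The numbers below are evaluations of the formulas in Section III, not simulation results.

### A. Libraries with 224 bands

Take $L=224$ and $r=5$, as in several experiments of [2], so that $N=220$.

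Libraries satisfying both hypotheses of Corollary 1 exist for every $m>L$. Start with $L$ independent positive spectra. Append $\sum_{i\in F}a_i-w\sum_{k\notin F}a_k$ for a small $w>0$, and then append generic positive spectra. The residuals positively span their space, and the hypotheses survive small perturbations.

For any library satisfying these hypotheses, and for sufficiently low noise, Corollary 1 gives Table I.

**TABLE I. Detection limits of model (2) with unlimited pixels**

| Trace material | Lost | Recovered |
|---|---|---|
| Abundance $t\sigma/d_j$ in every pixel | $t\le0.467$ | $t\ge0.472$ |
| Abundance $10\sigma/d_j$ in a fraction $f$ of pixels, zero elsewhere | $f\le0.49\%$ | $f\ge0.50\%$ |

In the second row, the material stands ten standard errors above the noise wherever it occurs. By Note 1, the unconstrained model recovers that scene for every $f>0$.

### B. A library with four spectra

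A floor can occur without overcompleteness. Let

$$a_1=(1,0,0,0)^T,\quad a_2=(0,1,0,0)^T,\quad a_3=(1,1,1,0)^T,\quad a_4=(0,0,1,1)^T.$$

Take $F=\{1,2\}$, $j=3$ and a uniform background. Then $h_i=d_3=1$, $\theta_{i3}=\pi/4$, $\theta_{i4}=\pi/2$ and $\langle e_3,e_4\rangle=1/\sqrt2$. Eqs. (8) and (10) give

$$c^*=\sqrt2+\tfrac23.$$

At low noise, a trace $c\sigma^2$ of $a_3$ is recovered if $c>c^*$. If $c<c^*$, the absent material $a_4$ fits the image better.

### C. Scope

Theorems 1 and 4 hold at every noise level. Theorems 2 and 3 are low-noise limits, and we have not bounded how small $\sigma$ must be for a given library. We have not tested whether the USGS library satisfies the hypotheses of Corollary 1. Nothing here contradicts Table V of [2], which reports the output of a local algorithm on a scene without trace materials. Finally, problem (11) is combinatorial, like (2), so its advantage is statistical.

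## V. Conclusion

With independent, identically distributed pixels and white Gaussian noise, the non-negative collaborative l_0 model has a correct parameter for every scene exactly when the library is equiangular. For other libraries, cones with the same number of generators absorb different amounts of noise, and more pixels do not remove this bias. We computed the resulting low-noise floors for trace scenes, including the sharp constant 0.4706…. For known noise level, selecting the endmembers without the constraint and with one weighted mean pixel restores the optimal order $\sigma/\sqrt K$.

## APPENDIX

### A. Proof of Lemma 1 and three facts about cones

*Proof.* Let $\hat R(T)$ be the average of $\mathrm{dist}^2(y,C_T)$ over the pixels. Minimizing (2) first over matrices supported in $T$ shows that the support of any global minimizer minimizes $\hat R(T)+\tau|T|$. Put

$$M(\tau)=\min_{T\ne S}\{R(T)+\tau|T|\}-R(S)-\tau r,$$

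and define $\hat M$ from $\hat R$ in the same way. By the strong law of large numbers,

$$\sup_\tau|\hat M(\tau)-M(\tau)|\le2\max_T|\hat R(T)-R(T)|\to0\quad\text{almost surely}.$$

In the first case of the lemma, $M$ exceeds a positive constant on an interval. In the second case, $M$ is negative and continuous on $[0,\infty)$, and it tends to $-\infty$ because $T=\emptyset$ is allowed. Hence its supremum is negative. Both properties pass to $\hat M$ for all large $K$. □

**Fact 1.** Moreau's decomposition gives

$$\|y\|^2-\mathrm{dist}^2(y,C_T)=\|\Pi_{C_T}y\|^2=\max_{w\ge0}\{2\langle y,A_Tw\rangle-\|A_Tw\|^2\}. \tag{13}$$

The gradients of $\|\Pi_Cy\|^2$ and $\mathrm{dist}^2(y,C)$ are $2\Pi_Cy$ and $2(y-\Pi_Cy)$. Both are 2-Lipschitz.

**Fact 2** (the tangent cone limit; cf. [12]). Let $B\subseteq T$, and let $s=A_Bw$ with all entries of $w$ positive. For every $z$ and $v\ge0$,

$$\mathrm{dist}(vs+z,C_T)\le\|z\|,\qquad \lim_{v\to\infty}\mathrm{dist}(vs+z,C_T)=\mathrm{dist}(Q_Bz,Q_BC_T). \tag{14}$$

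Indeed, the sets $C_T-vs$ contain $0$, increase with $v$, and have union $C_T+\operatorname{span}A_B$.

**Fact 3.** Let $V_\theta\subset\mathbb R^2$ be the wedge of polar angles $[0,\theta]$, where $0<\theta\le\pi$. For $z\sim\mathcal N((v,0),I_2)$,

$$\Lambda_\theta(v):=\mathbb E[\mathrm{dist}^2(z,V_\theta)-\mathrm{dist}^2(z,V_\pi)]=2\int_\theta^\pi\chi(v\cos\vartheta)\chi(-v\sin\vartheta)\,d\vartheta. \tag{15}$$

To see this, put $u=(\cos\vartheta,\sin\vartheta)$ and $u'=(-\sin\vartheta,\cos\vartheta)$. The quantity $\mathrm{dist}^2(z,V_\vartheta)$ varies with $\vartheta$ only when $\langle z,u\rangle$ and $\langle z,u'\rangle$ are both positive, and it then equals $\langle z,u'\rangle^2$. Its derivative is therefore $-2\langle z,u\rangle_+\langle z,u'\rangle_+$. The two factors are independent, which gives (15).

At $v=0$ we get $\Lambda_\theta(0)=1-\theta/\pi$. This is the familiar value of the statistical dimension of a wedge:

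$$\mathbb E\|\Pi_{V_\theta}z\|^2=\tfrac12+\theta/\pi. \tag{16}$$

### B. Proof of Theorem 1

*Proof.* Statement 1 implies statement 2. By Lemma 1, statement 2 implies statement 3 with $\mathrm{pen}=0$.

**Statement 3 implies statement 4.** Write $R_s(T)=\mathbb E\,\mathrm{dist}^2(s+\sigma g,C_T)$, which is continuous in $s$. For $|F|=r-1$ and distinct $j,k\notin F$, put

$$D(s)=R_s(F+j)-R_s(F+k).$$

Take $s$ in the relative interior of $C_F$. Apply statement 3 to the constant scenes with spectra $s+\epsilon a_j$ and $s+\epsilon a_k$, and let $\epsilon\to0$. This gives $D(s)=\mathrm{pen}(F+k)-\mathrm{pen}(F+j)$. So $D$ is constant on $C_F$.

Now use (14) and dominated convergence along two kinds of rays.

- Let $s=v\sum_{l\in F}a_l$ with $v\to\infty$. Both projected cones are rays, so both risks tend to $\sigma^2(N-\frac12)$. Hence the constant is zero.
- Let $s=v\sum_{l\in F-i}a_l$, where $i\in F$. The projected cones are wedges of angles $\theta_{ij}$ and $\theta_{ik}$. By (16), $D(s)\to\sigma^2(\theta_{ik}-\theta_{ij})/\pi$.

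Therefore $\theta_{ij}=\theta_{ik}$ for every $i\in F$. Up to scaling, the vectors $\nu_i$ are the dual basis of $\{a_i:i\in F\}$, so they span $\operatorname{span}A_F$. Eq. (4) then gives

$$P_Fa_j/d_j=P_Fa_k/d_k.$$

Since $\|a_j\|^2=\|P_Fa_j\|^2+d_j^2$, we also have $\|a_j\|/d_j=\|a_k\|/d_k$. Hence $P_Fa_j/\|a_j\|=P_Fa_k/\|a_k\|$, so each $a_i$ with $i\in F$ makes the same angle with $a_j$ as with $a_k$.

Because $1\le r-1\le m-2$, any three distinct indices can play the roles of $i,j,k$. Thus all angles are equal.

**The additional assertions.** If the library is not equiangular, the last argument shows that some $D$ is non-constant on $C_F$. This $D$ is real analytic, being the Gaussian convolution of a function of at most quadratic growth. So $D(s)\ne0$ for almost every $s\in C_F$.

If $D(s)>0$, the scene $s+\epsilon a_j$ has $R(F+k)<R(F+j)$ for small $\epsilon$, and it is lost. If $D(s)<0$, exchange $j$ and $k$. The strict inequality also survives small perturbations that make $\mathbb Ex_Sx_S^T$ nonsingular, as Note 1 requires.

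Showing the noise level as a subscript, we have $D_\sigma(s)=\sigma^2D_1(s/\sigma)$. Choose a convex combination $s$ of the columns of $A_F$, with positive weights, such that $D_1$ is not identically zero on its ray. Then $D_\sigma(s)=0$ for at most countably many $\sigma$. For every other $\sigma$, use $(1-\epsilon)s+\epsilon a_j$ or $(1-\epsilon)s+\epsilon a_k$.

**Statement 4 implies statement 1.** Rescaling the columns and the abundances does not change the cones or the pixels. So we may assume $A^TA=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0\le\rho<1$. Put

$$f_y(T)=\|\Pi_{C_T}y\|^2,\qquad f(T)=\mathbb Ef_y(T)=\mathbb E\|y\|^2-R(T).$$

Firstly, we prove an exchange inequality:

$$f(B+i)>f(B+k)\qquad\text{for } i\in S,\ k\notin S,\ i,k\notin B. \tag{17}$$

The reflection $O$ in the hyperplane $(a_i-a_k)^\perp$ swaps $a_i$ and $a_k$ and fixes the other columns. So $H(y)=f_y(B+i)-f_y(B+k)$ satisfies $H(Oy)=-H(y)$.

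On the half-space $\langle y,a_i-a_k\rangle>0$ we have $H\ge0$. Indeed, in (13), moving the weight of $a_k$ to $a_i$ preserves the quadratic term and does not decrease the linear term. Also $H>0$ near $y=a_i$, because $a_i\notin C_{B+k}$.

Given $x$, the mean of $y$ satisfies $\langle Ax,a_i-a_k\rangle=(1-\rho)x_i\ge0$. On that half-space, the conditional density at $y$ is therefore at least the density at $Oy$, and strictly larger if $x_i>0$. Pairing $y$ with $Oy$ and averaging over $x$ proves (17).

Secondly, $f_y$ is submodular: for distinct $k,l\notin B$,

$$f_y(B+k+l)+f_y(B)\le f_y(B+k)+f_y(B+l). \tag{18}$$

For $\rho=0$ the function is additive. For $\rho>0$, put $\psi_i(u)=(\langle y,a_i\rangle-u)_+^2/(1-\rho)$. Then

$$f_y(T)=\min_{u\in\mathbb R}\Big\{u^2/\rho+\sum_{i\in T}\psi_i(u)\Big\}. \tag{19}$$

The inequality "$\le$" follows by inserting $-\rho(\mathbf 1^Tw)^2\le u^2/\rho-2u\mathbf 1^Tw$ into (13). Equality holds at $u=\rho\mathbf 1^Tw^*$, since the maximizer in (13) satisfies $w_i^*=(\langle y,a_i\rangle-u)_+/(1-\rho)$.

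We now use the lattice argument of [16]. Let $u_k$ and $u_l$ be the minimizers in (19) for $B+k$ and $B+l$, and assume $u_k\ge u_l$ by symmetry. Use $u_k$ as a trial value for $B+k+l$, and $u_l$ as a trial value for $B$. Since $\psi_l(u_k)\le\psi_l(u_l)$, we obtain (18). Hence $f$ is submodular too.

Finally, for $i\in S$ and $k\notin S$, Eqs. (18) and (17) give

$$0\le f(S+k)-f(S)\le f(S-i+k)-f(S-i)<f(S)-f(S-i).$$

So we can choose $\tau>0$ with

$$\max_{k\notin S}[f(S+k)-f(S)]<\tau<\min_{i\in S}[f(S)-f(S-i)].$$

By (17), a maximizer of $f(T)-\tau|T|$ is a subset or a superset of $S$. By submodularity, each index added to $S$ gains less than $\tau$, and each index removed from $S$ loses more than $\tau$. So $S$ is the unique maximizer, and Lemma 1 applies. □

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\omega(v)=\mathbb E(v+\gamma)_+^2$. This is the function on the left of (7). It is strictly increasing, and $\omega'=2\chi$.

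**Step 1: two inequalities.** Fix $T$ disjoint from $F$ with $q=|T|\ge2$. Write $\Pi=\Pi_{\mathcal E_T}$, and let $P$ project onto the span of $\mathcal E_T$. For $v\ge0$, put $G(v)=\mathbb E\|\Pi(ve_j+g)\|^2$.

If the generators of $\mathcal E_T$ are linearly dependent, then $G(v)\le q-1+v^2\le q-1+\omega(v)$ by Jensen's inequality. Otherwise $\mathcal E_T$ lies in a half-space of its span. Let $n$ be the unit inward normal, and put $u=v\langle e_j,n\rangle\le v$. Projection onto the half-space gives

$$G(v)\le q-1+(v^2-u^2)+\omega(u)\le q-1+\omega(v),$$

because $\omega(u)-u^2$ has derivative $2\chi(u)-2u>0$. Setting $v=tU$ and averaging, we get

$$\Gamma_T(t)\le q-1+W(t). \tag{20}$$

Next, $\langle\Pi g,Pg\rangle=\|\Pi g\|^2$ implies $\|2\Pi g-Pg\|=\|Pg\|$. Since $\Pi$ is non-expansive and $\mathbb EPg=0$,

$$G'(v)=2\mathbb E\langle\Pi(ve_j+g),e_j\rangle\le2v+\mathbb E\langle2\Pi g-Pg,e_j\rangle\le2v+\sqrt q.$$

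Convexity of $\chi$ gives $\chi(v)\ge1/\sqrt{2\pi}+v/2$. As $q\ge2>\pi/2$, we obtain

$$q\,\omega'(v)\ge qv+q\sqrt{2/\pi}>2v+\sqrt q.$$

Therefore

$$qW(t)-\Gamma_T(t)\ \text{ is continuous and strictly increasing for }t\ge0. \tag{21}$$

**Step 2: statement 1.** Jensen's inequality gives $W(t_0)\ge\omega(t_0)=1$. By (20), $t_0$ belongs to the closed set in (6). So the minimum exists and $t^*\le t_0$.

At $t=0$ we have $W(0)=\frac12$. If two residuals form an obtuse angle, (16) gives $\Gamma_T(0)>1$ for that pair, so $t^*>0$. If all inner products are non-negative, dropping the cross terms in the analogue of (13) gives

$$\Gamma_{T\cup T'}(0)\le\Gamma_T(0)+\Gamma_{T'}(0)\qquad\text{for disjoint }T,T'. \tag{22}$$

Then $\Gamma_T(0)\le|T|/2$, so $t^*=0$.

**Step 3: limits of the risks.** In this step let $\sigma\to0$ with $\epsilon d_j/\sigma\to t\ge0$. With $s=A_F\xi$, we have

$$y/\sigma=s/\sigma+z,\qquad z=(\epsilon/\sigma)U(a_j-s)+g.$$

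The vector $z$ converges, $\|z\|\le\mathrm{const}+\|g\|$, and $Q_Fz\to tUe_j+Q_Fg$. For $T$ disjoint from $F$ we have $Q_FC_{F\cup T}=\mathcal E_T$. So (13), (14) and dominated convergence give

$$R(F\cup T)/\sigma^2\to N+\kappa t^2-\Gamma_T(t). \tag{23}$$

Here $\Gamma_\emptyset=0$ and $\Gamma_{\{k\}}(t)=\mathbb E\,\omega(tU\langle e_j,e_k\rangle)$. In particular, $\Gamma_{\{j\}}=W$, and $\Gamma_{\{k\}}(t)<W(t)$ for $k\ne j$ and $t>0$.

For $T'\not\supseteq F$, we have $R(T')\to\mathbb E\,\mathrm{dist}^2(s,C_{T'})$. This limit is positive if $F$ is irreplaceable. It is also positive if $Q_{T'}A_F\ne0$, because $\mathbb E\xi\xi^T$ is nonsingular. In either case,

$$R(T')/\sigma^2\to\infty. \tag{24}$$

**Step 4: statement 2.** If $t<t^*$, some $T$ with $q=|T|\ge2$ has $\Gamma_T(t)>qW(t)$. Consider the per-pixel quantity

$$\Xi=\sigma^{-2}\Big[\mathrm{dist}^2(y,C_S)-\big(1-\tfrac1q\big)\mathrm{dist}^2(y,C_F)-\tfrac1q\mathrm{dist}^2(y,C_{F\cup T})\Big].$$

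By (23), $\mathbb E\Xi\to\Gamma_T(t)/q-W(t)>0$. The sizes satisfy

$$|S|=\big(1-\tfrac1q\big)|F|+\tfrac1q|F\cup T|.$$

Hence, if $S$ minimizes $\hat R+\tau|\cdot|$ for any $\tau$, the image average of $\Xi$ is at most zero.

By (14), $|\Xi|\le(\mathrm{const}+\|g\|)^2$. So $\Xi$ is sub-exponential, uniformly for small $\sigma$. Bernstein's inequality bounds the probability of a non-positive average by $e^{-\beta K}$. The Borel–Cantelli lemma then shows that the scene is lost.

**Step 5: statement 3.** If $t>t^*$, then (21) gives $\Gamma_T(t)<|T|W(t)$ for all $|T|\ge2$. Choose $\zeta>0$ slightly below $W(t)$. Then $\{j\}$ is the unique maximizer of $\Gamma_T(t)-\zeta|T|$. By (23) and (24), $S$ is the unique minimizer of $R+\zeta\sigma^2|\cdot|$ for small $\sigma$. Lemma 1 finishes the proof. □

*Proof of Corollary 1.* For the first assertion, choose $\zeta$ with $1+\kappa t^2/N<\zeta<W(t)$. Minimizing $R+\zeta\sigma^2|\cdot|$ is the same as maximizing the score

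$$N+\kappa t^2-R(T')/\sigma^2-\zeta(|T'|-r+1).$$

By (23), the score of $S$ tends to $W(t)-\zeta>0$. The other sets fall into four cases.

- The sets $F$ and $F+k$, with $k\ne j$, have smaller limiting scores by Step 3.
- A set $F\cup T$ with $q=|T|\ge2$ has limiting score at most $W(t)-\zeta-(q-1)(\zeta-1)$, by (20).
- If $T'\not\supseteq F$ and $|T'|<L$, then $Q_{T'}A_F\ne0$. The score tends to $-\infty$ by (24).
- If $|T'|\ge L$, the score is at most $N+\kappa t^2-\zeta N<0$.

So the scene is recovered for small $\sigma$.

For the second assertion, $0$ lies in the convex hull of the residuals. By Carathéodory's theorem it is a combination, with positive weights, of at most $N+1$ of them. Any $N$ residuals are linearly independent, so exactly $N+1$ are used, and their cone is the whole $N$-dimensional space. For this set $T$,

$$\Gamma_T(t)=N+\kappa t^2>(N+1)W(t),$$

and Step 4 applies. By (21), this also shows that $t<t^*$.

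For $U=1$ we have $W=\omega$ and $\kappa=1$. The functions $\omega(t)-t^2/N$ and $\omega(t)-t^2/(N+1)$ have derivative at least $\sqrt{2/\pi}$ on $t\ge0$, since $N\ge2$. So both boundaries lie within $O(1/N)$ of $t_0$. □

### D. Proof of Theorem 3

*Proof.* Fix $k\notin F$. Put $C=C_{F+k}$, $s=A_F\xi$ and $y_0=s+\sigma g$. Write vectors of $\operatorname{span}A_{F+k}$ in the basis $A_{F+k}$. Let $H$ be the set where coefficient $k$ is non-negative, and let $C^i$ be the set where coefficients $i$ and $k$ are non-negative. Then $s\in C\subseteq C^i\subseteq H$, and

$$\mathbb E\,\mathrm{dist}^2(y_0,H)=\sigma^2\left(N-\tfrac12\right).$$

**Step 1: separating the facets.** Define

$$D=\mathrm{dist}^2(y_0,C)-\mathrm{dist}^2(y_0,H),\qquad D_i=\mathrm{dist}^2(y_0,C^i)-\mathrm{dist}^2(y_0,H).$$

All of these lie in $[0,\sigma^2\|g\|^2]$. The projection of $y_0$ onto any of the three sets lies within $\sigma\|g\|$ of $s$. Call $i\in F$ *small* if $\xi_i\le\sigma\|A_{F+k}^\dagger\|\,\|g\|$, where $\dagger$ denotes the pseudoinverse.

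If $i$ is not small, coefficient $i$ is positive in each of these projections, so $D_i=0$. If no index is small, then $\Pi_Hy_0\in C$ and $D=0$. If only $i$ is small, then $\Pi_{C^i}y_0\in C$ and $D=D_i$. Thus $D=\sum_iD_i$ unless two indices are small.

For $i\ne l$, the sum $\xi_i+\xi_l$ has the $\mathrm{Beta}(2\alpha,(r-3)\alpha)$ law, or equals one if $r=3$. So $\mathbb P(\xi_i\le u,\ \xi_l\le u)\le\mathrm{const}\cdot u^{2\alpha}$ for all $u>0$. Conditioning on $g$ gives

$$\mathbb ED=\sum_{i\in F}\mathbb ED_i+O(\sigma^{2+2\alpha}).$$

**Step 2: one facet.** After projection by $Q_{F-i}$, use the orthonormal coordinates $(\nu_i,e_k)$. The sets $C^i$ and $H$ become $V_{\theta_{ik}}$ and $V_\pi$, and $s$ becomes $(h_i\xi_i,0)$. By (15),

$$\mathbb ED_i=\frac{\sigma^2}{\mathrm B(\alpha,(r-2)\alpha)}\int_0^1\Lambda_{\theta_{ik}}(h_iu/\sigma)\,u^{\alpha-1}(1-u)^{(r-2)\alpha-1}\,du.$$

On $[\theta_{ik},\pi]$, the quantity $\min(\cos\vartheta,-\sin\vartheta)$ is at most a negative constant. So $\Lambda_{\theta_{ik}}(v)$ has Gaussian decay in $v$, and the range $u>\frac12$ contributes an exponentially small amount. On $u\le\frac12$, substitute $v=h_iu/\sigma$ and use dominated convergence. Summing over $i$ gives

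$$\mathbb E\,\mathrm{dist}^2(y_0,C)=\left(N-\tfrac12\right)\sigma^2+(b_k+o(1))\sigma^{2+\alpha}. \tag{25}$$

**Step 3: adding the trace material.** We have $y=y_0+\epsilon U(a_j-s)$. By Fact 1 and the independence of $U$,

$$R(F+k)=\mathbb E\,\mathrm{dist}^2(y_0,C)+2\epsilon\,\mathbb E\langle y_0-\Pi_Cy_0,\ a_j-s\rangle+O(\epsilon^2).$$

The vector $(y_0-\Pi_Cy_0)/\sigma$ has norm at most $\|g\|$. When no index is small, it equals $Q_Fg-\langle g,e_k\rangle_+e_k$. By dominated convergence, the middle term is

$$-\sqrt{2/\pi}\;\epsilon\sigma\,d_j\langle e_j,e_k\rangle+o(\epsilon\sigma).$$

Together with (25), this proves (9).

**Step 4: consequences.** By (9), for $k\notin S$,

$$\frac{R(F+k)-R(S)}{\sigma^{2+\alpha}}\to b_k-b_j+\sqrt{2/\pi}\;c\,d_j(1-\langle e_j,e_k\rangle).$$

Some limit is negative if $c<c^*$, and all are positive if $c>c^*$. Sets $T'\not\supseteq F$ of size $r$ have $Q_{T'}A_F\ne0$, so (24) excludes them. This proves statements 1 and 2.

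Under the hypotheses of statement 3, (16) gives $\Gamma_T(0)<1$ for every pair $T$. Then (22) gives $\Gamma_T(0)<|T|/2$ for all $|T|\ge2$. Choose $\zeta$ slightly below $\frac12$. By (23) with $t=0$, and by (24), every minimizer of $R+\zeta\sigma^2|\cdot|$ has the form $F+k$ for small $\sigma$. Statement 2 and Lemma 1 now prove statement 3.

**Step 5: formula (10).** Let $a=\cos\vartheta$ and $b=-\sin\vartheta$, where $\vartheta\in(0,\pi)$ and $\vartheta\ne\pi/2$. Put

$$I=\int_0^\infty\chi(av)\chi(bv)\,dv,\qquad J(a,b)=\int_0^\infty\varphi(av)\chi(bv)\,dv.$$

Since $v\frac d{dv}\chi(av)=\chi(av)-\varphi(av)$, integration by parts gives $3I=J(a,b)+J(b,a)$. Because $a^2+b^2=1$,

$$\int_0^\infty\varphi(av)\varphi(bv)\,dv=\frac1{2\sqrt{2\pi}},\qquad \int_0^\infty v\,\varphi(av)\Phi(bv)\,dv=\frac{1+b}{2\sqrt{2\pi}\,a^2}.$$

Hence $J(a,b)=1/(2\sqrt{2\pi}(1-b))$, and

$$\Psi_1(\theta)=\frac1{3\sqrt{2\pi}}\int_\theta^\pi\left(\frac1{1-\cos\vartheta}+\frac1{1+\sin\vartheta}\right)d\vartheta.$$

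Evaluating the integral gives (10). □

### E. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Write $Y=Z+\sigma G$, and let $\bar g$ be the mean column of $G$. The support of any minimizer of (11) minimizes

$$J(T)=\frac1K\|Q_TY\|_F^2+\frac1\eta\|Q_T\bar y\|^2+\sigma^2(1+20\eta)|T|$$

over $|T|\le\bar r$.

We use the Laurent–Massart bounds [17]. A chi-square variable with $n$ degrees of freedom exceeds $n+2\sqrt{nw}+2w$ with probability at most $e^{-w}$. It falls below $n-2\sqrt{nw}$ with probability at most $e^{-w}$.

Fix $T\ne S$. Put $p=|S\setminus T|$, $q=|T\setminus S|$, $\ell=p+q$ and $w=\ell\ln(6m/\delta)=\ell K\eta^2$. The projectors $P'=P_S-P_{S\cap T}$ and $P''=P_T-P_{S\cap T}$ have rank $p$ and rank at most $q$, respectively. Also $Q_T-Q_S=P'-P''$ and $\eta\le1$.

Each of the following five bounds fails with probability at most $e^{-w}$:

$$\tfrac1K\|P'G\|_F^2\ge p-2\ell\eta,\qquad \tfrac1K\|P''G\|_F^2\le q+4\ell\eta,\qquad \tfrac1\eta\|P''\bar g\|^2\le5\ell\eta,$$

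$$\tfrac{2\sigma}K\langle Q_TZ,G\rangle\ge-\tfrac1{2K}\|Q_TZ\|_F^2-4\sigma^2\ell\eta,$$

$$\tfrac{2\sigma}\eta\langle Q_T\bar z,\bar g\rangle\ge-\tfrac1{2\eta}\|Q_T\bar z\|^2-4\sigma^2\ell\eta.$$

The first three are chi-square bounds. The last two follow from $\mathbb P(\gamma<-\sqrt{2w})\le e^{-w}$ and $2ab\le a^2/2+2b^2$.

When all five hold, expanding the squares and using $Q_SZ=0$ gives

$$J(T)-J(S)\ge\tfrac12\Delta_T-19\sigma^2\eta(p+q)+20\sigma^2\eta(q-p).$$

By (12), the right side is at least $\sigma^2\eta(p+q)>0$.

There are at most $\binom m\ell$ sets $T$ with a given $\ell$. So the total failure probability is at most

$$5\sum_{\ell\ge1}\binom m\ell\Big(\frac\delta{6m}\Big)^\ell\le5(e^{\delta/6}-1)\le\delta.\qquad\square$$

*Proof of Corollary 2.* Condition (12) is automatic if $T\supseteq S$.

Suppose $F\subseteq T$ and $j\notin T$. Let $\bar U$ be the image average of $U$. Then

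$$\Delta_T\ge\epsilon^2\bar U^2\underline d^{\,2}/\eta\ge100\,\bar U^2\sigma^2\eta.$$

This implies (12) once $\bar U\ge0.9$, an event whose probability tends to one.

Suppose $T\not\supseteq F$. Then $Q_TA_F\ne0$, so the image average of $\|Q_TA_F\xi\|^2$ tends to a positive constant. The trace material changes each noise-free pixel by $O(\epsilon)$. For small enough $\epsilon_0$, the quantity $\Delta_T$ therefore exceeds a positive constant with probability tending to one, while $\eta\to0$.

Thus (12) holds with probability tending to one, and Theorem 4 applies.

For the lower bound, compare the scenes with trace materials $j$ and $k$. Even if all values of $\xi$ and $U$ are revealed, the Kullback–Leibler divergence between the two image distributions is

$$\frac{K\kappa\epsilon^2\|a_j-a_k\|^2}{2\sigma^2}.$$

It tends to zero when $\epsilon=o(\sigma/\sqrt K)$. By Pinsker's inequality, so does the total variation distance. □
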